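# On Removable Singularities of Metric Subregularity and Their Application to the Normal-Cone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system $q(y)\in\Theta$ in finite dimensions, with $q$ continuously differentiable and $\Theta$ closed and convex, at a feasible point whose linearized cone has dimension $d\ge1$. Suppose that the system is metrically subregular, with a common modulus, at all nearby feasible points outside a set of topological dimension at most $d-2$, and that such points accumulate at the reference point. We prove that it is then metrically subregular at the reference point, and we estimate the modulus. The dimension bound and the estimate are sharp. Consequently, metric regularity in the vicinity of a point, in the sense of Gfrerer and Outrata, implies metric subregularity unless the point is isolated or the linearized cone is a line. In the second case one redundant linear inequality restores subregularity. For $C^2$ inequality systems we thus obtain the graphical derivative of the normal-cone mapping under metric regularity in the vicinity alone.

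## 1. Introduction

Second-order formulas for constraint systems require a qualification condition, and much work has gone into weakening it. Consider the set and the perturbation mapping
$$\Gamma=\{y\in\mathbb R^m\mid q(y)\in\Theta\},\qquad M(y)=q(y)-\Theta, \tag{1}$$
where $q:\mathbb R^m\to\mathbb R^l$ is continuously differentiable and $\Theta\subset\mathbb R^l$ is closed and convex. If $\Theta=\mathbb R^l_-$, $q$ is of class $C^2$ and the Mangasarian–Fromovitz condition holds at $\bar y$, then the graphical derivative of the regular normal-cone mapping at $(\bar y,\bar y^*)$ is
$$D\widehat N_\Gamma(\bar y,\bar y^*)(u)=\{\nabla^2(\lambda^Tq)(\bar y)u\mid\lambda\in\bar\Lambda(u)\}+N_{\bar K}(u); \tag{2}$$
see Rockafellar and Wets [17, Chapter 13]. Here $\bar K=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp$ is the critical cone, and
$$\bar\Lambda=\{\lambda\in N_{\mathbb R^l_-}(q(\bar y))\mid\nabla q(\bar y)^T\lambda=\bar y^*\},\qquad\bar\Lambda(u)=\operatorname*{arg\,max}_{\lambda\in\bar\Lambda}\,u^T\nabla^2(\lambda^Tq)(\bar y)u .$$

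Gfrerer and Outrata [10] proved (2) under two weaker assumptions. The first is metric subregularity of $M$ at $(\bar y,0)$. The second, which they introduced, is *metric regularity in the vicinity* of $\bar y$: metric regularity with a common modulus at all nearby feasible points other than $\bar y$. Gfrerer and Mordukhovich [8] replaced the second assumption by the bounded extreme point property. Chieu and Hien [6] and Gfrerer and Ye [11] then removed it. Subregularity has remained the standing assumption, also for nonpolyhedral $\Theta$; see [9].

We ask the opposite question: *does the first assumption follow from the second?* Since the second gives uniform control on a punctured neighborhood, this is a question about removable singularities. The answer is not always positive. The cusp $0\le y_2\le y_1^3$ from [10, Example 1] is metrically regular in the vicinity of the origin but not subregular there. We show that every nonisolated counterexample shares its first-order geometry: the linearized cone is a line, and $\Gamma$ is tangent to only one half of it (Theorem 2).

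This follows from a result on general exceptional sets. Let $d\ge1$ be the dimension of the linearized cone at $\bar y$. Assume that the subregularity modulus is at most $\kappa_0$ at the feasible points near $\bar y$ outside a set $E$, and that $\bar y$ is a limit of such points. Theorem 1 states that, if $E$ has topological dimension at most $d-2$, then the modulus at $\bar y$ is at most $\kappa_0/\varrho$. The number $\varrho\in(0,1]$ measures the aperture of the linearized cone. The set $E$ need not be closed and, for $d\ge2$, may have positive volume.

The characterizations of subregularity for (1) known to us allow no such exceptional set. They require uniformly bounded multipliers at all nearby feasible points (Zheng and Ng [18] in the convex case, Azé [2]), or subgradients bounded away from zero at all nearby infeasible points (Li et al. [15]). We use the latter characterization as a tool. For convex systems, Zheng and Ng [18] also reduce the test to generalized extreme points. That reduction keeps the vertices of the feasible set, whereas ours may discard them. For inequality systems we obtain a qualification condition that is checked by counting dimensions. It applies in situations where the second-order condition of Gfrerer [7] and directional quasi-normality (Bai et al. [3], Benko et al. [4]) both fail.

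The paper is organized as follows. Sections 2 and 3 are preparatory, and the main construction appears in Lemma 3. The removability theorem is proved in Section 4, and isolated singularities are classified in Section 5. Section 6 contains applications to inequality systems, and Section 7 some concluding remarks.

We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^m$, $\mathbb B$ for its closed unit ball, $\pi_V$ for the orthogonal projection onto a subspace $V$, and $[a,p]$ for a line segment. Further, $K^\circ=\{v\mid\langle k,v\rangle\le0\ \forall k\in K\}$. The space $\mathbb R^l$ carries an arbitrary norm. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 2. Background from variational analysis and topology

The contingent cone to $\Omega$ at $z\in\Omega$ is denoted by $T_\Omega(z)$. The regular normal cone is $\widehat N_\Omega(z)=T_\Omega(z)^\circ$, and it is empty for $z\notin\Omega$. For convex $\Omega$ we write $N_\Omega$. The graphical derivative and the regular coderivative of a multifunction $\Psi$ are
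$$D\Psi(z,z^*)(u)=\{u^*\mid(u,u^*)\in T_{\operatorname{gph}\Psi}(z,z^*)\},$$
$$\widehat D^*\Psi(z,z^*)(w)=\{w^*\mid(w^*,-w)\in\widehat N_{\operatorname{gph}\Psi}(z,z^*)\}.$$

**Definition 1.** Let $y\in\Gamma$ and $\gamma>0$. The mapping $M$ is *metrically regular* near $(y,0)$ with modulus $\gamma$ if
$$\operatorname{dist}(z,M^{-1}(b))\le\gamma\operatorname{dist}(b,M(z))$$
for all $(z,b)$ near $(y,0)$. It is *metrically subregular* at $(y,0)$ with modulus $\gamma$ if this holds for $b=0$ and all $z$ near $y$. The infimum of the moduli of subregularity at $(y,0)$ is denoted by $\kappa(y)\in[0,\infty]$.

An estimate valid on an open set is valid near each of its points. Hence $\kappa$ is upper semicontinuous on $\Gamma$.

**Definition 2** (Gfrerer and Outrata [10, Definition 2]). The mapping $M$ is *metrically regular in the vicinity* of $\bar y\in\Gamma$ if, for some $\gamma>0$, it is metrically regular with modulus $\gamma$ near $(y,0)$ for every $y\in\Gamma\setminus\{\bar y\}$ sufficiently close to $\bar y$.

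For $E\subset\mathbb R^m$, the symbol $\dim E$ denotes the topological dimension, with $\dim\emptyset=-1$. It is monotone under inclusion and has its usual value on subspaces. If the $n$-dimensional Hausdorff measure of $E$ vanishes, then $\dim E\le n-1$; see Hurewicz and Wallman [13, Chapter VII]. We need two classical facts.

**Proposition 1.** *Let $W$ be a Euclidean space, $\psi:\mathbb R^m\to W$ continuous and $\eta>0$. Let $A\subset\mathbb R^m$ be compact with $\dim A<\dim W$, and let $P$ be a closed set disjoint from $A$. Then there is a continuous $\varphi:\mathbb R^m\to W$ without zeros on $A$ such that $\|\varphi-\psi\|\le\eta$ everywhere and $\varphi=\psi$ on $P$.*

*Proof.* We may assume $A\ne\emptyset$. By the theorem on unstable values [13, Theorem VI.1], there is a continuous $g:A\to W\setminus\{0\}$ with $\|g-\psi\|\le\eta$ on $A$. By Tietze's theorem, the map equal to $g-\psi$ on $A$ and to $0$ on $P$ has a continuous extension of norm at most $\eta$. Add this extension to $\psi$. □

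The second fact is the continuation theorem of Browder [5] in set-valued form; cf. Mas-Colell [16].

**Proposition 2.** *Let $X\subset\mathbb R^m$ be nonempty, compact and convex. Let $\Phi:[0,1]\times X\rightrightarrows\mathbb R^m$ have a compact graph and nonempty convex values. Then the set of solutions $(\theta,y)$ of*
$$0\in\Phi(\theta,y)+N_X(y) \tag{3}$$
*has a connected subset meeting both $\{0\}\times X$ and $\{1\}\times X$.*

*Proof.* Cellina's approximate selection theorem [1, Section 1.12] gives continuous maps $\Phi_j$ whose graphs lie within distance $1/j$ of $\operatorname{gph}\Phi$. Apply Browder's theorem to the map sending $(\theta,y)$ to the projection of $y-\Phi_j(\theta,y)$ onto $X$. It gives a compact connected set of solutions of $0\in\Phi_j(\theta,y)+N_X(y)$ meeting both ends. A subsequence of these sets converges in the Hausdorff metric. The limit is connected, meets both ends and consists of solutions of (3). □

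## 3. Notation and auxiliary results

Let $d_\Theta$ be the distance function of $\Theta$, and put
$$f(y)=d_\Theta(q(y)),\qquad\partial f(y)=\nabla q(y)^T\partial d_\Theta(q(y)),\qquad\sigma(y)=\operatorname{dist}(0,\partial f(y)).$$
The function $f$ is locally Lipschitz, and $\partial f$ is its subdifferential [17, Theorem 10.6]. The mapping $\partial f$ is locally bounded and has a closed graph and nonempty convex values. For $y\in\Gamma$, the set $\partial f(y)$ consists of the vectors $\nabla q(y)^T\lambda$ with $\lambda\in N_\Theta(q(y))$ of dual norm at most one. In particular, $\sigma=0$ on $\Gamma$.

For a compact convex set $X$, let $\omega(X)$ be the maximum of the operator norm of $\nabla q(y)-\nabla q(z)$ over $y,z\in X$. It tends to zero when $X$ shrinks to a point. The subgradient inequality for $d_\Theta$ and the mean value inequality yield
$$f(z)\ge f(y)+\langle y^*,z-y\rangle-\omega(X)\|z-y\|,\qquad y,z\in X,\ y^*\in\partial f(y). \tag{4}$$

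The next formula is known (Li et al. [15]), and we include its short proof. At interior points of $\Gamma$ both sides equal $\infty$.

**Lemma 1.** *For every $y\in\Gamma$,*
$$\frac1{\kappa(y)}=\liminf_{z\to y,\ z\notin\Gamma}\sigma(z).$$

*Proof.* Let $s>0$ be smaller than the lower limit. For $z$ near $y$, let $z'$ minimize $f+s\|\cdot-z\|$. Then $s\|z'-z\|\le f(z)$ and $\sigma(z')\le s$. Thus $z'$ is near $y$ and must lie in $\Gamma$, which gives $\kappa(y)\le1/s$.

Conversely, let $\gamma>\kappa(y)$, let $z\notin\Gamma$ be near $y$, and let $z'$ be a nearest point to $z$ in $\Gamma$. By (4),
$$\|z-z'\|/\gamma\le f(z)\le\big(\sigma(z)+\omega([z,z'])\big)\|z-z'\|.$$
Hence the lower limit is at least $1/\gamma$. □

From now on $\bar y\in\Gamma$ is fixed. We denote the linearized cone, its span and its dimension by
$$T=\{v\mid\nabla q(\bar y)v\in T_\Theta(q(\bar y))\}=\partial f(\bar y)^\circ,\qquad V=\operatorname{span}T,\qquad d=\dim V .$$
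One always has $T_\Gamma(\bar y)\subset T$. Equality, known as the Abadie condition, holds if $\kappa(\bar y)<\infty$ (Henrion and Outrata [12, Proposition 1]).

If $d=0$, then the support function of $\partial f(\bar y)$ has a positive minimum on the unit sphere. By (4), $f(y)\ge c\|y-\bar y\|$ near $\bar y$ for some $c>0$, so $\kappa(\bar y)<\infty$.

If $d\ge1$, let $\varrho$ be the largest number in $(0,1]$ such that
$$\bar v+\varrho(\mathbb B\cap V)\subset T$$
for some unit vector $\bar v$, and fix such a $\bar v$. This number exists because $T$ is closed and has a nonzero relative interior point. It equals one if $T$ is $V$ or a half-space of $V$.

**Lemma 2.** *Let $d\ge1$. Then*
$$\langle y^*,\bar v\rangle+\varrho\|\pi_Vy^*\|\le0,\qquad y^*\in\partial f(\bar y). \tag{5}$$
*Further, let $a_k,p_k\to\bar y$ with $a_k\ne p_k$ and $e_k:=(p_k-a_k)/\|p_k-a_k\|\to\bar v$. Then there are nonnegative numbers $\varepsilon_k\to0$ such that*
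$$f(c)\le f(a_k)+\varepsilon_k\|c-a_k\|,\qquad c\in[a_k,p_k]. \tag{6}$$

*Proof.* Inequality (5) says that $y^*$ is nonpositive on $\bar v+\varrho(\mathbb B\cap V)$. By (4), inequality (6) holds with
$$\varepsilon_k=\omega([a_k,p_k])+\max\{\langle c^*,e_k\rangle_+\mid c\in[a_k,p_k],\ c^*\in\partial f(c)\}.$$
Cluster points of the subgradients involved belong to $\partial f(\bar y)$. Hence $\varepsilon_k\to0$ by (5). □

The next lemma replaces a segment by a connected set that avoids a given set of low dimension. Along this connected set, some components of a subgradient remain small.

**Lemma 3.** *Let $H\subset\mathbb R^m$ be a subspace, $W=H^\perp$, and $0\ne p-a\in H$. Put*
$$R=\|p-a\|,\qquad X=\{y\mid\|\pi_H(y-a)\|\le2R,\ \|\pi_W(y-a)\|\le2R\},\qquad\omega=\omega(X).$$
*Let $\delta$ satisfy*
$$\sigma(a)+2\omega<\delta,\qquad\max_{[a,p]}f<(\delta-\omega)R, \tag{7}$$
*and for $t\ge0$ define*
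$$Q(t)=\{y\in X\mid\exists c\in[a,p]:\ f(y)+(\delta-\omega)\|y-c\|\le f(c)+t\}.$$
*Let $\Sigma$ be a closed set with $a\notin\Sigma$. Assume that $\dim(\Sigma\cap O)<\dim W$ for some open set $O\supset\Sigma\cap Q(0)$. Then for every $\varepsilon>0$ there is a connected set $C\subset X\setminus\Sigma$ with the following properties.*

*(a) It contains $a$ and a point $p'$ with $(\delta-\omega)\|p'-p\|\le f(p)+\varepsilon$. If $p\in\Gamma\setminus\Sigma$, then $p'=p$.*

*(b) For every $y\in C$ there is some $y^*\in\partial f(y)$ with $\|\pi_Hy^*\|\le\delta$.*

*Proof.* Let $L$ bound the norms of all subgradients of $f$ on $X$. Put $P=\{a,p\}+r\mathbb B$ if $p\in\Gamma\setminus\Sigma$, and $P=a+r\mathbb B$ otherwise, where $r>0$ is so small that $P\cap\Sigma=\emptyset$.

As $t\downarrow0$, the compact sets $\Sigma\cap Q(t)$ decrease to $\Sigma\cap Q(0)$. We can therefore choose $\eta\in(0,2R)$ such that $t:=(\delta+L)\eta$ satisfies $t\le\varepsilon$ and
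$$\Sigma\cap Q(t)\subset O,\qquad\max_{[a,p]}f+t<(\delta-\omega)R,\qquad t\le(\delta-2\omega-\sigma(a))r. \tag{8}$$
Let $\varphi$ be given by Proposition 1 for $A=\Sigma\cap Q(t)$ and $\psi(y)=\pi_W(y-a)$. Put
$$c_\theta=a+\theta(p-a),\qquad J(h)=\{\nu\in H\cap\mathbb B\mid\langle\nu,h\rangle=\|h\|\}\quad(h\in H).$$
Proposition 2 applies to
$$\Phi(\theta,y)=\varphi(y)+\pi_H\partial f(y)+\delta J(\pi_H(y-c_\theta)).$$
Let $C$ be the projection onto $X$ of the connected set that it provides.

Consider any solution $(\theta,y)$ of (3). Then
$$\varphi(y)+\pi_Hy^*+\delta\nu+n=0 \tag{9}$$
with $y^*\in\partial f(y)$, $\nu\in J(\pi_H(y-c_\theta))$ and $n\in N_X(y)$. Put $w=\pi_W(y-a)=\pi_W(y-c_\theta)$.

Since $X$ is a product of two balls, $\pi_Wn=sw$ for some $s\ge0$, and $\pi_Wn=0$ if $\|w\|<2R$. The $W$-component of (9) gives $(1+s)\|w\|=\|w-\varphi(y)\|\le\eta$. Consequently
$$\|w\|\le\eta,\qquad\varphi(y)=0,\qquad\text{and }w=0\text{ if }y\in P. \tag{10}$$
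Now (9) reads $\pi_Hy^*=-\delta\nu-n$. Because $\langle n,c_\theta-y\rangle\le0$, we obtain
$$\langle y^*,c_\theta-y\rangle\ge\delta\|\pi_H(y-c_\theta)\|-L\|w\|\ge\delta\|y-c_\theta\|-(\delta+L)\|w\|.$$
Together with (4), this yields
$$f(y)+(\delta-\omega)\|y-c_\theta\|\le f(c_\theta)+(\delta+L)\|w\|. \tag{11}$$
Thus $y\in Q(t)$. Since $\varphi(y)=0$, it follows that $y\notin\Sigma$. By (8) and (11) we also have $\|y-c_\theta\|<R$, so $y$ is an interior point of $X$. Hence $n=0$, which proves (b).

If $\theta=0$, combine (11) with the inequality $f(y)\ge f(a)-(\sigma(a)+\omega)\|y-a\|$ from (4). This gives
$$(\delta-2\omega-\sigma(a))\|y-a\|\le(\delta+L)\|w\|.$$
By (8), $y\in P$. Then $w=0$ by (10), and so $y=a$.

If $\theta=1$, then (11) gives $(\delta-\omega)\|y-p\|\le f(p)+(\delta+L)\|w\|$. When $p\in\Gamma\setminus\Sigma$, we conclude in the same way that $y\in P$, $w=0$ and $y=p$. This proves (a). □

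## 4. Removable singularities

For $\tau>0$ define
$$O_\tau=\{y\in\mathbb R^m\mid\|\pi_Vy^*\|<\tau\ \ \forall y^*\in\partial f(y)\}.$$
This set is open, since $\partial f$ is locally bounded and has a closed graph. At feasible points in $O_\tau$, the constraints hardly restrict motion along $V$ to first order. Part (ii) below says that only these points need to be tested.

**Theorem 1.** *Let $d\ge1$ and $0\le\kappa_0<\infty$. Assume that some sequence $(g_k)$ in $\Gamma$ converges to $\bar y$ and satisfies $\kappa(g_k)\le\kappa_0$. Let $U$ be a neighborhood of $\bar y$, and let $E\subset\mathbb R^m$ satisfy $\dim E\le d-2$.*

*(i) If $\kappa\le\kappa_0$ on $(\Gamma\cap U)\setminus E$, then $M$ is metrically subregular at $(\bar y,0)$ and*
$$\kappa(\bar y)\le\kappa_0/\varrho. \tag{12}$$

*(ii) If merely $\kappa\le\kappa_0$ on $(\Gamma\cap U\cap O_\tau)\setminus E$ for some $\tau>0$, then $M$ is metrically subregular at $(\bar y,0)$.*

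*Proof.* We prove both statements by contradiction, and may assume that $\bar y=0$ and that $U$ is open. Thus $\kappa_0<\varrho\kappa(0)$ in case (i), and $\kappa(0)=\infty$ in case (ii). In either case choose $\gamma$ and $\delta$ with
$$\kappa_0<\gamma<\varrho\kappa(0),\qquad1/\kappa(0)<\delta<\varrho/\gamma .$$
Define
$$\Sigma=\{y\in\Gamma\mid\kappa(y)\ge\gamma\},\qquad Y=\{y\in\mathbb R^m\setminus\Sigma\mid\sigma(y)<1/\gamma\}.$$
The set $\Sigma$ is closed. Put $O=U$ in case (i) and $O=U\cap O_\tau$ in case (ii). Then $\Sigma\cap O\subset E$.

By Lemma 1, each point of $\Gamma\setminus\Sigma$ has a neighborhood containing no infeasible point of $Y$. Hence $\Gamma\cap Y$ is both open and closed in $Y$, and therefore
$$\text{every connected subset of }Y\text{ that meets }\Gamma\text{ lies in }\Gamma\setminus\Sigma. \tag{13}$$
Lemma 1 also provides points $b_k\notin\Gamma$ with $b_k\to0$ and $\sigma(b_k)\to1/\kappa(0)$. Put $r_k=(\|g_k\|+\|b_k\|)^{1/2}$, so that $r_k\to0$ and $g_k,b_k=o(r_k)$. We will connect $g_k$ to $b_k$ within $Y$, passing near $r_k\bar v$.

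*Claim. Let $a_k\notin\Sigma$ and $p_k$ satisfy*
$$a_k=o(r_k),\qquad\limsup_k\sigma(a_k)\le1/\kappa(0),\qquad p_k=r_k\bar v+o(r_k).$$
*Then, for all large $k$, some connected set $C_k\subset Y$ contains $a_k$ and a point $p_k'=r_k\bar v+o(r_k)$. If $p_k\in\Gamma\setminus\Sigma$, then $p'_k=p_k$.*

The directions $e_k=(p_k-a_k)/\|p_k-a_k\|$ converge to $\bar v$. We apply Lemma 3 to $a_k$ and $p_k$ with
$$H_k=V^\perp+\mathbb Re_k,\qquad W_k=V\cap\{e_k\}^\perp .$$
For large $k$ one has $\dim W_k=d-1>\dim(\Sigma\cap O)$. The associated sets $X_k$ shrink to $0$, so $\omega_k:=\omega(X_k)\to0$. Since $f(a_k)=o(r_k)$, inequality (6) gives $\max_{[a_k,p_k]}f=o(r_k)$. Thus (7) holds for large $k$.

It remains to check that $\Sigma\cap Q_k(0)\subset O$ for large $k$. In case (i) this follows from $X_k\subset U$. In case (ii), suppose that along a subsequence there are
$$y_k\in\Sigma\cap Q_k(0),\qquad y_k^*\in\partial f(y_k),\qquad\|\pi_Vy_k^*\|\ge\tau .$$
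Then $t_k:=\|y_k-a_k\|>0$. In this case $\sigma(a_k)\to0$, so (4) gives
$$f(a_k)-f(y_k)\le(\sigma(a_k)+\omega_k)t_k=o(t_k). \tag{14}$$
Choose $c_k\in[a_k,p_k]$ as in the definition of $Q_k(0)$. By (6) and (14),
$$(\delta-\omega_k)\|y_k-c_k\|\le f(c_k)-f(y_k)\le o(t_k)+\varepsilon_k\big(t_k+\|y_k-c_k\|\big).$$
Hence $\|y_k-c_k\|=o(t_k)$, which implies $(y_k-a_k)/t_k\to\bar v$. By (4) and (14),
$$\langle y_k^*,a_k-y_k\rangle\le f(a_k)-f(y_k)+\omega_kt_k\le o(t_k).$$
A cluster point $y^*\in\partial f(0)$ of $(y_k^*)$ therefore satisfies $\langle y^*,\bar v\rangle\ge0$ and $\|\pi_Vy^*\|\ge\tau$. This contradicts (5).

Lemma 3, with $\varepsilon=r_k^2$, now gives connected sets $C_k\subset X_k\setminus\Sigma$ containing $a_k$ and points $p_k'$ as required. Suppose that $C_k\not\subset Y$ along a subsequence. By property (b), there are points of $C_k$ with subgradients $y_k^*$ such that
$$\|y_k^*\|\ge1/\gamma,\qquad\|\pi_{H_k}y_k^*\|\le\delta .$$
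The space $H_k$ is the orthogonal sum of $V^\perp$ and $\mathbb R\pi_Ve_k$, and $\pi_Ve_k\to\bar v$. By (5), a cluster point $y^*\in\partial f(0)$ thus satisfies
$$\delta^2\ge\|\pi_{V^\perp}y^*\|^2+\langle y^*,\bar v\rangle^2\ge\varrho^2\|y^*\|^2\ge\varrho^2/\gamma^2 .$$
This contradicts the choice of $\delta$, and the claim is proved.

Apply the claim first with $a_k=g_k$ and $p_k=r_k\bar v$. By (13), the resulting points $p_k'$ belong to $\Gamma\setminus\Sigma$. Apply it again with $a_k=b_k$ and with these points in the role of $p_k$. Then (13) gives $b_k\in\Gamma$, a contradiction. □

For a single inequality with vanishing gradient at $\bar y$, Theorem 1 amounts to the classical fact that a set of dimension at most $m-2$ does not separate a ball of $\mathbb R^m$ [13, Chapter IV]. In general, it restricts the ways in which subregularity can fail.

**Corollary 1.** *Assume that $M$ is not metrically subregular at $(\bar y,0)$. Then either $\kappa(y)\to\infty$ as $y\to\bar y$ in $\Gamma$, or*
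$$\dim\{y\in\Gamma\cap U\mid\kappa(y)>\gamma\}\ge d-1$$
*for every $\gamma>0$ and every neighborhood $U$ of $\bar y$.*

*Proof.* We have $d\ge1$. If both alternatives fail, apply Theorem 1(i), taking for $E$ one of the displayed sets of dimension at most $d-2$ and choosing $\kappa_0$ large. □

The sequence $(g_k)$ cannot be omitted from Theorem 1, as the inequality $\|y\|^2\le0$ in $\mathbb R^2$ shows. The following examples concern the other ingredients.

**Example 1** (the dimension bound is sharp). Let $1\le d\le m$, write $y=(u,s)\in\mathbb R^d\times\mathbb R^{m-d}$, and consider at $\bar y=0$ the system
$$-s_j\le0\quad(j=1,\dots,m-d),\qquad\sum_js_j-u_1^3\le0 .$$
Here $T=\mathbb R^d\times\{0\}$, and $E=\{u_1=0,\ s=0\}$ has dimension $d-1$. At each point of $\Gamma\setminus E$ at least one constraint is inactive. The $s$-gradients of the active constraints are then linearly independent and come from a fixed finite set. Hence $M$ is metrically regular at all these points with a common modulus. Nevertheless $\kappa(0)=\infty$, because the point $(-t,0,\dots,0)$ has distance $t$ from $\Gamma$ and residual $O(t^3)$. △

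**Example 2** (the constant is sharp). Let $\Theta=\mathbb R^2_-$ with the maximum norm, let $0<\alpha<\pi/2$, and put
$$q(y)=(-y_1\sin\alpha+y_2\cos\alpha,\ -y_1\sin\alpha-y_2\cos\alpha).$$
At $\bar y=0$, the set $\Gamma=T$ is a wedge with $d=2$ and $\varrho=\sin\alpha$. One has $\kappa\le1$ on $\Gamma\setminus\{0\}$. The point $(-t,0)$ has distance $t$ from $\Gamma$ and residual $t\sin\alpha$. Thus (12) holds with equality for $\kappa_0=1$ and $E=\{0\}$. △

**Example 3** (convexity of $\Theta$ is needed). Let $\Theta=\{z\in\mathbb R^2_+\mid z_1z_2=0\}$ with the Euclidean norm, and let $q(y)=(y_1,\|y\|^2)$ with $m\ge2$. Then $\Gamma=\{y_1=0\}$ and $\kappa=1$ on $\Gamma\setminus\{0\}$. The linearized cone at $0$ is $\{v_1\ge0\}$, of dimension $m$. However, $f(t,0,\dots,0)=t^2$ for small $t>0$, so $\kappa(0)=\infty$. △

## 5. Metric regularity in the vicinity

We can now answer the question from the introduction.

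**Theorem 2.** *Assume that $\kappa$ is bounded on $(\Gamma\cap U)\setminus\{\bar y\}$ for some neighborhood $U$ of $\bar y$. This holds, in particular, if $M$ is metrically regular in the vicinity of $\bar y$. Then exactly one of the following cases occurs.*

*(a) $M$ is metrically subregular at $(\bar y,0)$.*

*(b) $\bar y$ is an isolated point of $\Gamma$, and $T\ne\{0\}$.*

*(c) $T=\mathbb Rv$ and $T_\Gamma(\bar y)=\mathbb R_+v$ for a unit vector $v$.*

*In case (c), the system*
$$q(y)\in\Theta,\qquad-\langle v,y-\bar y\rangle\le0 \tag{15}$$
*describes $\Gamma$ near $\bar y$ and is metrically subregular at $\bar y$.*

*Proof.* The cases exclude one another, since (a) implies $T_\Gamma(\bar y)=T$. If $d=0$, then (a) holds. We may therefore assume that $d\ge1$ and that $\bar y$ is not isolated. A sequence $(g_k)$ as in Theorem 1 then exists.

If $d\ge2$, Theorem 1(i) with $E=\{\bar y\}$ gives (a).

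If $T$ is a ray, then $-\bar v\notin T$, so some $y^*\in\partial f(\bar y)$ has $\pi_Vy^*\ne0$. Hence $\bar y\notin O_\tau$ for small $\tau$, and Theorem 1(ii) with $E=\emptyset$ gives (a).

It remains to consider $T=\mathbb Rv$ with $\|v\|=1$. Append the inequality $\pm\langle v,y-\bar y\rangle\ge0$ to the system, and denote the resulting mappings and feasible sets by $M_\pm$ and $\Gamma_\pm$. We equip $\mathbb R^l\times\mathbb R$ with the maximum of the norms of its factors.

Because $T_\Gamma(\bar y)\subset\mathbb Rv$, we have $\langle v,y-\bar y\rangle\ne0$ for all $y\in\Gamma\setminus\{\bar y\}$ near $\bar y$. At such points of $\Gamma_\pm$ the new constraint is inactive, so $M_\pm$ and $M$ have the same modulus. The linearized cones of $M_\pm$ are rays. By the case already treated, $M_\pm$ is subregular at $(\bar y,0)$ unless $\bar y$ is isolated in $\Gamma_\pm$.

Suppose that $\bar y$ is isolated in neither set. For $y$ near $\bar y$, choose the sign for which the new constraint is satisfied. Then
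$$\operatorname{dist}(y,\Gamma)\le\operatorname{dist}(y,\Gamma_\pm)\le\gamma f(y)$$
with $\gamma$ independent of $y$, and (a) holds.

Otherwise, after replacing $v$ by $-v$ if necessary, $\bar y$ is isolated in $\Gamma_-$ but not in $\Gamma_+$. Then $\Gamma=\Gamma_+$ near $\bar y$, the mapping $M_+$ is subregular, and $T_\Gamma(\bar y)=\mathbb R_+v$. This is case (c). □

Thus, under metric regularity in the vicinity, subregularity is equivalent to the Abadie condition at the single point $\bar y$. In every statement of [10] that assumes both properties of $M$, subregularity is automatic when $\bar y$ is not isolated and $T$ is not a line.

## 6. Applications

In this section $\Theta=\mathbb R^l_-$, and $\mathbb R^l$ carries the maximum norm. With $q_0\equiv0$ we then have
$$f=\max_{0\le i\le l}q_i,\qquad\partial f(y)=\operatorname{conv}\{\nabla q_i(y)^T\mid q_i(y)=f(y)\}.$$

### 6.1. Qualification conditions for inequality systems

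Let $I(y)\subset\{1,\dots,l\}$ be the set of constraints active at $y\in\Gamma$. Define
$$I^<=\{i\in I(\bar y)\mid\nabla q_i(\bar y)v<0\text{ for some }v\in T\},\qquad\Gamma^<=\{y\in\Gamma\mid q_i(y)<0\ \forall i\in I^<\},$$
$$Z=\{y\in\Gamma\mid0\in\operatorname{conv}\{\nabla q_i(\bar y)\mid i\in I(y)\}\},\qquad\Delta(y)=\max_i\|\nabla q_i(y)-\nabla q_i(\bar y)\|.$$
In the definition of $Z$ the active set is taken at $y$, but the gradients are taken at $\bar y$.

**Lemma 4.** *There is some $\gamma>0$ such that, for all $y\in\Gamma$ near $\bar y$,*
$$\kappa(y)>\gamma\quad\Longrightarrow\quad y\in Z\ \text{ and }\ \kappa(y)\ge1/\Delta(y).$$

*Proof.* For $\emptyset\ne I\subset I(\bar y)$ put $s_I(y)=\operatorname{dist}(0,\operatorname{conv}\{\nabla q_i(y)\mid i\in I\})$. Then $|s_I(y)-s_I(\bar y)|\le\Delta(y)$. Choose $s>0$ not exceeding any of the positive numbers among the $s_I(\bar y)$, and put $\gamma=2/s$.

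Let $y\in\Gamma$ satisfy $I(y)\subset I(\bar y)$, $\Delta(y)\le s/2$ and $\kappa(y)>\gamma$. Take a sequence realizing the lower limit in Lemma 1 along which the set $I$ of maximizing indices is constant. Then $I\subset I(y)$ and $s_I(y)=1/\kappa(y)<s/2$. Hence $s_I(\bar y)<s$, which forces $s_I(\bar y)=0$. This gives $y\in Z$ and $1/\kappa(y)\le\Delta(y)$. □

Following Gfrerer and Mordukhovich [8, Definition 3.3], the *bounded extreme point property* (BEPP) holds at $\bar y$ if there is some $\gamma>0$ with the following property. For all $y\in\Gamma$ near $\bar y$ and all $y^*$, each extreme point of $\{\lambda\in N_{\mathbb R^l_-}(q(y))\mid\nabla q(y)^T\lambda=y^*\}$ satisfies $\|\lambda\|_1\le\gamma\|y^*\|$.

**Theorem 3.** *Let $d\ge1$, and let $E$ be one of the following sets:*

1. *$E=Z$;*
2. *$E=\{y\in\Gamma\mid\kappa(y)\ge1/\Delta(y)\}$;*
3. *$E=\{y\in\Gamma\mid\kappa(y)=\infty\}$, provided that BEPP holds at $\bar y$.*

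*Assume that $\bar y\in\operatorname{cl}(\Gamma\setminus E)$ and that $\dim(E\cap\Gamma^<\cap U)\le d-2$ for some neighborhood $U$ of $\bar y$. Then $M$ is metrically subregular at $(\bar y,0)$.*

*Proof.* We first show that $\kappa$ is bounded on $\Gamma\setminus E$ near $\bar y$. In cases 1 and 2 this follows from Lemma 4.

In case 3, take $y\in\Gamma\setminus E$ near $\bar y$, a point $z\notin\Gamma$ near $y$, and a nearest point $z'$ to $z$ in $\Gamma$. Then $\kappa(z')<\infty$. By the Abadie condition and the Farkas lemma, the normal $z-z'\in\widehat N_\Gamma(z')$ has a nonempty multiplier set. This polyhedron lies in $\mathbb R^l_+$ and so has an extreme point. By BEPP,
$$\frac{z-z'}{\gamma\|z-z'\|}\in\partial f(z').$$
Now (4) yields $f(z)\ge(1/\gamma-\omega([z,z']))\|z-z'\|$, and so $\kappa(y)\le\gamma$.

Next choose $\tau>0$ smaller than $\|\pi_V\nabla q_i(\bar y)^T\|$ for all $i\in I^<$. Since $\nabla q_i(y)^T\in\partial f(y)$ for $i\in I(y)$, we have $\Gamma\cap O_\tau\subset\Gamma^<$ near $\bar y$. Theorem 1(ii) applies with the exceptional set $E\cap\Gamma^<\cap U$. □

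In cases 2 and 3 the hypotheses on $E$ are also necessary, because subregularity makes $E$ empty near $\bar y$. Case 3 shows that, under BEPP, subregularity cannot fail on a small set. If it fails at $\bar y$, then it fails either at all nearby feasible points or on a set of dimension at least $d-1$.

The growth threshold in case 2 is sharp. For the inequality $y_1y_2\le0$ in $\mathbb R^2$ one has $d=2$ and $\kappa(y)\le1/\|y\|=1/\Delta(y)$ on $\Gamma\setminus\{0\}$, but $\kappa(0)=\infty$.

Case 1 involves no moduli at all.

**Example 4.** Consider at $\bar y=0\in\mathbb R^4$ the constraints
$$q_1=-y_1,\qquad q_2=-y_4,\qquad q_3=y_4-y_1(y_2^2+y_3^2).$$
Then $T=\{v_1\ge0,\ v_4=0\}$, $d=3$ and $I^<=\{1\}$. The set $Z$ consists of the feasible points with $q_2=q_3=0$, so $Z\cap\Gamma^<$ is the positive $y_1$-axis. Since $(t,t,0,0)\in\Gamma\setminus Z$ for $t>0$, Theorem 3 gives subregularity.

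Metric regularity fails along that axis, so $M$ is not metrically regular in the vicinity of $0$. The multiplier $\lambda=(0,1,1)$ satisfies $\nabla q(0)^T\lambda=0$ and $\nabla^2(\lambda^Tq)(0)=0$, so the second-order condition of [7] fails. Finally, $q_2$ and $q_3$ are both positive at $(-t^2,t,0,-t^4/2)$. Hence quasi-normality [3, 4] fails in the direction $(0,1,0,0)\in T$. △

### 6.2. Generalized derivatives of $\widehat N_\Gamma$ and isolated calmness

Let $q$ now be of class $C^2$. We use the following known facts. If $M$ is subregular at $(\bar y,0)$ and $\bar y^*\in\widehat N_\Gamma(\bar y)$, then (2) holds ([6]; [11, Theorem 4]), and $\bar\Lambda(u)\ne\emptyset$ for all $u\in\bar K$ [8, Proposition 4.3].

**Theorem 4.** *Let $\bar y^*\in\widehat N_\Gamma(\bar y)$. Assume that $M$ is metrically regular in the vicinity of $\bar y$ or, more generally, that*
$$\kappa(y)\|y-\bar y\|\to0\quad\text{as }y\to\bar y\text{ in }\Gamma\setminus\{\bar y\}. \tag{16}$$

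*(i) If $\bar K=\{0\}$, then $T_{\operatorname{gph}\widehat N_\Gamma}(\bar y,\bar y^*)=\{0\}\times\mathbb R^m$.*

*(ii) If $\bar K\ne\{0\}$, then $\bar\Lambda\ne\emptyset$ and formula (2) holds.*

*(iii) If $\bar K\ne\{0\}$ and $M$ is not subregular at $(\bar y,0)$, then $\bar K=\mathbb R_+v$ for a unit vector $v$. With $\mu=\max_{\lambda\in\bar\Lambda}v^T\nabla^2(\lambda^Tq)(\bar y)v$ one has*
$$D\widehat N_\Gamma(\bar y,\bar y^*)(u)=\mu u+N_{\bar K}(u),\qquad\widehat D^*\widehat N_\Gamma(\bar y,\bar y^*)(w)=\begin{cases}\mu w+\bar K^\circ&\text{if }-w\in\bar K,\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* Since $\Delta(y)=O(\|y-\bar y\|)$, condition (16) and Lemma 4 show that $\kappa$ is bounded on $\Gamma\setminus\{\bar y\}$ near $\bar y$. Hence Theorem 2 applies. In its case (a), the assertions follow from the facts just quoted. In case (b), $\bar K=\{0\}$ and $\operatorname{gph}\widehat N_\Gamma$ coincides locally with $\{\bar y\}\times\mathbb R^m$.

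In case (c), the quoted facts apply to system (15), which gives (i). Let $\bar K\ne\{0\}$, so that $\bar K=\mathbb R_+v$ and $\langle\bar y^*,v\rangle=0$. Any multiplier $(\lambda,\lambda_{l+1})$ of (15) satisfies
$$\bar y^*=\nabla q(\bar y)^T\lambda-\lambda_{l+1}v .$$
Because $\pm v\in T$, we have $\nabla q_i(\bar y)v=0$ for all $i\in I(\bar y)$. Taking the scalar product with $v$ therefore gives $\lambda_{l+1}=0$. Thus the multiplier set of (15) is $\bar\Lambda\times\{0\}$, and (ii) follows.

For $u=tv$ with $t>0$ we have $N_{\bar K}(u)=\{v\}^\perp$. For every $\lambda$ in the nonempty set $\bar\Lambda(u)$, the vector $\nabla^2(\lambda^Tq)(\bar y)u$ differs from $\mu u$ by an element of $\{v\}^\perp$. Together with the case $u=0$ of (2), this proves the first formula in (iii). The polar of the corresponding graph is $\{(w^*,w)\mid w\in\bar K,\ w^*+\mu w\in\bar K^\circ\}$, which gives the second. □

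Finally, let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be continuously differentiable, and put
$$S(x)=\{y\mid0\in F(x,y)+\widehat N_\Gamma(y)\}.$$
The mapping $S$ has the *isolated calmness property* at $(\bar x,\bar y)\in\operatorname{gph}S$ if $\|y-\bar y\|\le\gamma\|x-\bar x\|$ for some $\gamma$ and all $(x,y)\in\operatorname{gph}S$ near $(\bar x,\bar y)$. The following statement is [10, Theorem 7] with the subregularity assumption deleted.

**Corollary 2.** *Let $(\bar x,\bar y)\in\operatorname{gph}S$ and $\bar y^*=-F(\bar x,\bar y)$, and assume (16). Then $S$ has the isolated calmness property at $(\bar x,\bar y)$ provided that*
$$\lambda\in\bar\Lambda(u),\quad0\in\big(\nabla_yF(\bar x,\bar y)+\nabla^2(\lambda^Tq)(\bar y)\big)u+N_{\bar K}(u)\quad\Longrightarrow\quad u=0 .$$
*If $\nabla_xF(\bar x,\bar y)$ is surjective, this condition is also necessary.*

*Proof.* We argue as in [10]. Isolated calmness is equivalent to $DS(\bar x,\bar y)(0)=\{0\}$ (Levy [14]). Moreover,
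$$DS(\bar x,\bar y)(0)\subset\{u\mid0\in\nabla_yF(\bar x,\bar y)u+D\widehat N_\Gamma(\bar y,\bar y^*)(u)\},$$
with equality in the surjective case [17, Theorem 6.31 and Exercise 6.7]. By Theorem 4(i) and (ii), formula (2) is valid for all $u\ne0$. □

## 7. Conclusion

For smooth systems over a closed convex set, a uniform bound on the subregularity modulus extends across every set of dimension at most $d-2$, provided that points satisfying the bound accumulate at the reference point. The relevant dimension $d$ is that of the linearized cone, which may be much smaller than that of the feasible set. This explains the cusp $0\le y_2\le y_1^3$: its linearized cone is a line, and a single point can separate a line. One linear inequality repairs every nonisolated singularity of this kind.

These results do not remove the subregularity assumption that [10, Theorems 5 and 6] impose on the generalized equation itself. There the role of $\Theta$ is played by the nonconvex set $\operatorname{gph}\widehat N_\Gamma$, and Example 3 shows that removability can fail already for one complementarity constraint. It would be interesting to know which additional conditions restore it.
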